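# The cost of an unknown light-tailed noise distribution: logarithmic for images of bounded variation, polynomial for curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is observed on a grid of $n$ pixels with independent, identically distributed errors. We ask whether one procedure can do about as well, for every error distribution, as the best procedure designed for that distribution. We assume a fixed bound on an exponential moment of the errors and nothing else. They may be asymmetric, multimodal, discrete or singular. The loss is the $L_1$ distance after centring. For a ball of functions of bounded variation in dimension $d\ge 2$ we construct an estimator whose risk is within a factor $C(\log n)^6$ of the known-distribution minimax risk for all these distributions simultaneously. In dimension one every estimator loses a factor of at least $n^{1/24-o(1)}$ for some bounded errors. More generally, for $L_1$ smoothness $s\le1$ the cost is logarithmic if and only if $s\le d/2$. The estimator is not computationally practical.

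Keywords: Adaptation; Approximation; Bounded Variation; Image Analysis; Unknown Noise

## 1 Contents

Section 2 reviews work on regression with unknown noise, defines the problem and summarizes the results. The procedure is described in Section 3. Section 4 contains the theorems and their proofs. Images and rough curves are treated in Section 4.1, the remaining one-dimensional classes in Section 4.2 and twice differentiable curves in Section 4.3.

## 2 Non-parametric regression with unknown noise

### 2.1 Previous work

Davies and Meise (2005), following Davies and Kovac (2001), accept a curve or an image if its residuals resemble noise on every set of a multiresolution scheme. The meaning of "noise" has to be supplied. They use one criterion for Gaussian errors, a second for errors of varying scale and a third for outliers. This raises the question of whether the data can supply the noise model as well, and at what cost. Davies (2008) has stressed that the accuracy promised by a model may depend on fine features of its density which the data cannot confirm.

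For a fixed density with finite Fisher information this is the classical adaptation problem (Stein (1956), Stone (1975), Bickel (1982)). A recent non-parametric contribution is Young, Shah and Samworth (2026). Only constants are at stake there.

For irregular errors the rate itself depends on the distribution (Birgé (1983)). Adaptive rates have been obtained under structural assumptions. We mention one-sided errors (Jirak, Meister and Reiß (2014)) and densities close to given models (Baraud, Birgé and Sart (2017)). For a location parameter Compton and Valiant (2025) nearly attain the two-point testing rate for mixtures of symmetric log-concave densities, and show that this is impossible over all symmetric unimodal ones. Compton and Schramm (2026) consider adaptive linear regression. Universal denoising in the sense of Weissman et al (2005) is the opposite problem, with an arbitrary signal and known noise. We know of no earlier result which matches the minimax risk of every light-tailed error distribution without a restriction on its shape.

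### 2.2 Risks and rates of convergence

Fix $d\ge1$ and $0<s\le1$. A dyadic subcube of $[0,1]^d$ has level $j$ if its side is $2^{-j}$. We write $f_W$ for the mean of $f$ over $W$, and $E_jf$ for the function equal to $f_W$ on each cube $W$ of level $j$. The $n=2^{Jd}$ cubes of level $J$ are the pixels. The data are

$$Y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $f_i$ is the mean of $f$ over pixel $i$ and the $\varepsilon_i$ are independent with law $P$. The function lies in the unit ball $\mathcal F$ of the norm

$$\|f\|_{(s)}=\int|f|+\max_{1\le l\le d}\ \sup_{u>0}\ u^{-s}\int|f(t+ue_l)-f(t)|\,dt. \tag{2}$$

The last integral extends over those $t$ for which both points lie in $[0,1]^d$. For $s=1$ this is a norm of the space of functions of bounded variation. For $s<1$ it is a norm of the Besov space $B^s_{1,\infty}$.

If $P$ is unknown then $f$ is determined only up to a constant. We therefore put

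$$L(\hat f,f)=\int\Big|\hat f-f-\int(\hat f-f)\Big|,\qquad R_n(\mathcal P)=\inf_{\hat f}\ \sup_{P\in\mathcal P}\ \sup_{f\in\mathcal F}\ \mathbb E\,L(\hat f,f). \tag{3}$$

Thus $R_n(P)=R_n(\{P\})$ is the minimax risk when $P$ is known. As the loss is convex, randomized estimators may be replaced by their averages.

Throughout, $\ell=\log n$ and $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants which do not depend on $n$, $f$ or $P$. We shall use

$$\int|f-E_jf|\le C2^{-js}\|f\|_{(s)},\qquad\quad \|g\|_{(s)}\le C2^{js}\int|g|\quad\text{if }g=E_jg. \tag{4}$$

The first inequality follows on comparing two points of a cube one coordinate at a time. The second holds because a shift by $u$ changes $g$ by at most $2\min(1,u2^j)\int|g|$ in $L_1$.

A checkerboard of level $J+1$ and height $c2^{-Js}$ has the same pixel means as its negative. Hence for every $P$

$$R_n(P)\ge c\,2^{-Js}=c\,n^{-s/d}. \tag{5}$$

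This order is attained when there is no noise. The Gaussian rate is $n^{-s/(2s+d)}$. For bounded variation with Gaussian noise we refer to del Álamo, Li and Munk (2021).

### 2.3 Approximation without a noise model

Fix $A>0$ and let $\mathcal N$ be the set of all laws with $\int e^{|x|/A}\,dP(x)\le2$. Theorem 4.1 states that if $s\le d/2$ then a single estimator $\hat f_n$, depending on $s$, $d$ and $A$, satisfies

$$\sup_{f\in\mathcal F}\mathbb E\,L(\hat f_n,f)\le C(\log n)^6\,R_n(P)\qquad\text{for all }P\in\mathcal N. \tag{6}$$

This covers bounded variation in every dimension $d\ge2$. As $s\le1$, the only remaining case is $d=1$, $s>1/2$. Theorem 4.2 shows that (6) then fails by a power of $n$, even for bounded densities on $[-1,1]$. The densities in this counterexample depend on $n$.

The obstacle to (6) is that the fine detail of $f$ can hide features of the noise, or imitate them. We introduce a distance between noise laws which takes exactly this into account. It satisfies the triangle inequality, and it governs both what can be learnt about $P$ and what can be done when $P$ is known.

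Our results concern the loss (3) and identically distributed errors. We do not treat smoothness greater than one in dimension $d\ge2$, and we do not claim that the exponents of the logarithmic and polynomial costs are best possible.

## 3 The procedure

In this section $s\le d/2$.

### 3.1 Windows and masks

The $M=2^{jd}$ cubes of level $j\le J$ will be called windows. Each contains $k=n/M$ pixels. We regard $g\in\mathbb R^k$ as a function on a window and define the norm

$$|g|_j=\operatorname{ave}|g|+\sum_{l=j}^J2^{(l-j)s}\operatorname{ave}|g-E_lg|,$$

the averages being taken over the window. Suppose that $g$ is defined on $[0,1]^d$, is constant on pixels and has restrictions $g^W$ to the windows. Applying (4) to the terms of $g=E_jg+\sum_{l=j}^{J-1}(E_{l+1}g-E_lg)$ gives

$$\|g\|_{(s)}\le C\,2^{js}M^{-1}\sum_W|g^W|_j. \tag{7}$$

A *mask of size* $r$ is a probability measure on $\{g\in\mathbb R^k:|g|_j\le r\}$. For laws $Q,Q'$ on $\mathbb R$ and $\eta>0$ put

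$$\Delta_{j,\eta}(Q,Q')=\inf\big\{x>0:\ d_{TV}(Q^{\otimes k}*\mu,\;Q'^{\otimes k}*\mu')\le x\ \text{ for some masks }\mu,\mu'\text{ of size }x\eta\big\}.$$

We write $Q+u$ for the translate of $Q$ by $u$, and we fix $\kappa=1/2500$.

**Lemma 3.1** *Let $\Delta=\Delta_{j,\eta}$.*

*(a) $\Delta$ is a pseudo-metric, and $\Delta(Q+u,Q'+u)=\Delta(Q,Q')$.*

*(b) $\Delta(Q,Q+u)\le|u|/\eta$ and $\Delta(Q,Q')\le k\,d_{TV}(Q,Q')$.*

*(c) If $Q,Q'$ have densities and $\Delta(Q,Q')>\kappa$, there is a function $\varphi_{Q,Q'}:\mathbb R^k\to[-1,1]$ with the following property. Whenever $|g|_j\le\kappa\eta$, its mean is at least $\kappa/2$ under $Q^{\otimes k}+g$ and at most $-\kappa/2$ under $Q'^{\otimes k}+g$.*

**Proof.** (a) Only the triangle inequality needs an argument. Suppose that masks $\mu,\mu'$ of size $x\eta$ bring $Q^{\otimes k}$ and $Q'^{\otimes k}$ within $x$ of each other, and that masks $\nu',\nu''$ of size $y\eta$ bring $Q'^{\otimes k}$ and $Q''^{\otimes k}$ within $y$. Convolution is commutative and does not increase $d_{TV}$. The successive distances between

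$$Q^{\otimes k}*\mu*\nu',\qquad Q'^{\otimes k}*\mu'*\nu',\qquad Q''^{\otimes k}*\mu'*\nu''$$

are therefore at most $x$ and $y$. Both $\mu*\nu'$ and $\mu'*\nu''$ are masks of size $(x+y)\eta$.

(b) Use masks concentrated on constant arrays.

(c) As $\mu$ runs through the masks of size $\kappa\eta$, the laws $Q^{\otimes k}*\mu$ and $Q'^{\otimes k}*\mu$ form two convex sets of absolutely continuous laws at distance at least $\kappa$. For two such sets there is a test with values in $[0,1]$ whose smallest mean over the first exceeds its largest mean over the second by at least $\kappa$ (Le Cam's theorem, see Kraft (1955)). Subtract from the test the midpoint of these two numbers. □

We choose the tests so that $\varphi_{Q',Q}=-\varphi_{Q,Q'}$.

### 3.2 A finite list of noise models

Let $\tau=2^{-Js}/\ell$. We add independent $N(0,\tau^2)$ variables to the data and call the results $Y_i'$. Their errors have law

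$$Q=P*N(0,\tau^2).$$

The next lemma uses moment matching as in Ghosal and van der Vaart (2001).

**Lemma 3.2** *There is a set $\mathcal Q$ of laws with densities such that $\log|\mathcal Q|\le C\ell^4\sqrt n$ and, for each $P\in\mathcal N$, some $Q^*\in\mathcal Q$ satisfies $d_{TV}(Q,Q^*)\le n^{-2}$.*

**Proof.** The mass of $P$ outside $[-4A\ell,4A\ell]$ is at most $2n^{-4}$. Rescale so that $\tau=1$. As $s\le d/2$, the interval is then covered by at most $C\ell^2\sqrt n$ cells $[z,z+1)$.

For $x$ in such a cell expand the normal density $\phi(\cdot-x)$ about $x=z$, using $m=\lceil\ell\rceil$ terms. Since $\|\phi^{(l)}\|_1\le\sqrt{l!}$, the remainder has $L_1$ norm at most $(m!)^{-1/2}\le n^{-4}$. Thus up to an error $Cn^{-4}$ the density of $Q$ is a linear combination of at most $C\ell^3\sqrt n$ fixed functions of norm at most one. The coefficients are local moments of $P$ and lie in $[-1,1]$. Round them to multiples of $n^{-4}$ and keep one $Q$ for each pattern that occurs. □

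### 3.3 Adequate candidates

Let $j_0$ be the largest integer with $2^{j_0}\le n^{1/(2s+d)}$, and $j_*$ the smallest with $2^{j_*d}\ge\ell^2$. For $j_0\le j\le J$ the cubes of level $j-j_*$ are called blocks. Each block contains at least $\ell^2$ windows. The *radii* of level $j$ are the integer powers $\eta$ of two with

$$\ell^62^{-js}\le\eta\le\sigma_j:=\sqrt{M/n}. \tag{8}$$

Level $j_0$ has no radii. For a radius $\eta$ put

$$N_\eta=\ell^5\sqrt n+\ell^2M2^{-js}/\eta .$$

Since $2^{-js}\ge M^{-1/2}$, inequality (8) implies $M\ge\ell^6\sqrt n$. In particular $N_\eta<M$.

Fix $j$ and a radius $\eta$. A *candidate* is a pair $(H,v)$, where $H\in\mathcal Q$ and $v$ is constant on blocks with values in $n^{-1}\mathbb Z\cap[-n,n]$. For two candidates let $S$ be the set of windows $W$ on which

$$\Delta_{j,\eta}(H+v_W,\,H'+v'_W)>\kappa .$$

The first candidate *beats* the second if

$$\sum_{W\in S}\varphi_{H+v_W,\,H'+v'_W}\big((Y_i')_{i\in W}\big)>0. \tag{9}$$

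A candidate is *adequate* if it beats every candidate for which $|S|\ge N_\eta$. Estimation by such comparisons goes back to Le Cam (1973) and Birgé (1983).

We select an adequate candidate $(\hat H_{j,\eta},\hat v)$, or an arbitrary one if none is adequate. For each block $V$ we put $\hat Q_{j,\eta}(V)=\hat H_{j,\eta}+\hat v_V$.

### 3.4 The approximating function

Level $j$ is *resolved* if

$$\Delta_{j,\eta}(\hat H_{j,\eta},\hat H_{j,\eta}+u)>18\kappa\qquad\text{for every radius }\eta\text{ and every }u\in[\eta,2\eta].$$

Let $\hat j$ be the largest resolved level. It exists because $j_0$ is resolved. We now work at $j=\hat j$.

For two blocks $V,V'$ we estimate $f_V-f_{V'}$ as follows. Start with the set of all $u$ such that

$$|u-(\bar Y_V-\bar Y_{V'})|\le\sigma_j/2, \tag{10}$$

where $\bar Y_V$ is the mean of the $Y_i$ in $V$. Then impose the conditions

$$\Delta_{j,\eta}\big(\hat Q_{j,\eta}(V),\ \hat Q_{j,\eta}(V')+u\big)\le6\kappa \tag{11}$$

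in decreasing order of $\eta$. In the manner of Lepskii (1990), stop before the first condition which would make the set empty. The remaining set is compact. Let $\hat u(V,V')$ be its smallest element.

On the block $V$ the estimator $\hat f_n$ is the average of $\hat u(V,V')$ over all blocks $V'$.

## 4 Asymptotics

### 4.1 Images and rough curves

For $P\in\mathcal N$ let $j(P)$ be the largest $j\in[j_0,J]$ such that

$$\Delta_{j,\eta}(Q,Q+u)\ge1/100\qquad\text{for every radius }\eta\text{ and every }u\in[\eta,2\eta]. \tag{12}$$

**Theorem 4.1** *Let $0<s\le\min(1,d/2)$. There are constants $c,C,n_0$, depending only on $s$, $d$ and $A$, such that for $n\ge n_0$ and every $P\in\mathcal N$*

$$c\,2^{-j(P)s}\ \le\ R_n(P)\ \le\ \sup_{f\in\mathcal F}\mathbb E\,L(\hat f_n,f)\ \le\ C(\log n)^6\,2^{-j(P)s}.$$

*In particular (6) holds.*

**Proof.** *(a) The lower bound.* If $j(P)=J$ this is (5). Otherwise let $j=j(P)+1$. Then there are a radius $\eta$, a shift $u\in[\eta,2\eta]$ and masks $\mu_0,\mu_1$ of size $\eta/100$ with

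$$d_{TV}\big(Q^{\otimes k}*\mu_0,\ (Q+u)^{\otimes k}*\mu_1\big)\le1/100. \tag{13}$$

Let $K=\lfloor c_0M2^{-js}/\eta\rfloor$ for a small constant $c_0$. By (8) we have $K\le M/2$. Also $K\to\infty$, because $\eta\le1$ and $M2^{-js}\ge\sqrt M$.

Choose $K$ disjoint pairs of windows $(W,W')$. Independently for each pair draw a fair bit $\theta_W$ and an array $g$ from $\mu_{\theta_W}$, and put $f=\theta_Wu+g$ on $W$. Put $f=0$ elsewhere. Finally add to $f$ an independent $N(0,\tau^2)$ value on every pixel.

Let $G$ be the event that all the added values are at most $3\tau\sqrt\ell$ in modulus. Then $\mathbb P(G)\to1$. By (4) and (7), $f\in\mathcal F$ on $G$ if $c_0$ is small enough.

Under this prior and with noise $P$, the data in $W$ have one of the two laws in (13), according to the value of $\theta_W$. The remaining data are independent of them and of $\theta_W$. Any guess of $\theta_W$ is therefore wrong with probability at least $0.495$.

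Given an estimator $\hat f$, guess $\theta_W=1$ if $\hat f_W-\hat f_{W'}>u/2$. On $G$ a wrong guess implies

$$|(\hat f-f)_W-(\hat f-f)_{W'}|\ge\eta/4,$$

and so contributes at least $\eta/(4M)$ to the loss. The expected number of wrong guesses on $G$ is at least $K/3$. Hence $R_n(P)\ge K\eta/(12M)\ge c2^{-js}$.

*(b) A candidate close to the truth is adequate.* Fix $f\in\mathcal F$, a level $j$ and a radius $\eta$. Take $Q^*$ from Lemma 3.2, and let $v^*$ be $E_{j-j_*}f$ rounded to $n^{-1}\mathbb Z$. Then $(Q^*,v^*)$ is a candidate. As $2^{j_*s}\le2\ell$, inequality (4) gives

$$\sum_W\big|(E_Jf-v^*)^W\big|_j\le C\ell M2^{-js}.$$

The number of windows whose term exceeds $\kappa\eta$ is thus at most $CN_\eta/\ell$.

Suppose first that the errors of the $Y_i'$ have law $Q^*$. Consider an opponent with $|S|=N\ge N_\eta$. By Lemma 3.1(c) the sum (9) has mean at least $\kappa N/4$. Its terms are independent and lie in $[-1,1]$. By Hoeffding's inequality it fails to be positive with probability at most $e^{-cN}$.

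The sum depends on the opponent only through $H'$, the set $S$ and the values of $v'$ on $S$. As $S$ is a union of at most $N/\ell^2$ blocks, the number of different sums is at most

$$|\mathcal Q|\,(3n^3)^{N/\ell^2}\le e^{CN/\ell}.$$

We add the probabilities over $N$, $\eta$ and $j$. Replacing $Q^*$ by $Q$ changes the result by at most $1/n$. With probability at least $1-2/n$, therefore, $(Q^*,v^*)$ is adequate for every $j$ and $\eta$.

A block contains at least $\ell^2/\sigma_j^2$ pixels, and $\sigma_j\le1$. By Bernstein's inequality,

$$|\bar Y_V-f_V-\mathbb E\varepsilon_1|\le\sigma_j/4$$

holds for all blocks of all levels with probability at least $1-1/n$. Let $\mathcal E$ be the intersection of these two events. In (c) and (d) we argue on $\mathcal E$.

*(c) The resolved levels.* Call a block $V$ *good for* $\eta$ if

$$\Delta_{j,\eta}\big(\hat Q_{j,\eta}(V),\,Q+f_V\big)\le3\kappa.$$

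Two candidates cannot beat each other, so two adequate candidates have $|S|<N_\eta$. Apply this to the selected candidate and $(Q^*,v^*)$. By Lemma 3.1(a) and (b) every block outside $S$ is good. The blocks which are not good thus have total volume at most $N_\eta/M<1$.

In particular some block is good. By Lemma 3.1(a) it follows that for every $u$

$$\big|\Delta_{j,\eta}(\hat H_{j,\eta},\hat H_{j,\eta}+u)-\Delta_{j,\eta}(Q,Q+u)\big|\le6\kappa .$$

As $1/100=25\kappa$, level $j(P)$ is resolved and so $\hat j\ge j(P)$. Moreover, at $j=\hat j$ we have

$$\Delta_{j,\eta}(Q,Q+u)>12\kappa\qquad\text{for every radius }\eta\text{ and }\eta\le|u|\le2\eta. \tag{14}$$

*(d) The error.* Let $j=\hat j$. Let $\eta(V)$ be the largest radius for which $V$ is not good, and put $\eta(V)=\ell^62^{-js}$ if there is none. For two blocks put $\bar\eta=\max(\eta(V),\eta(V'))$.

The number $f_V-f_{V'}$ satisfies (10), and it satisfies (11) for all radii $\eta>\bar\eta$. The same is therefore true of $\hat u(V,V')$. Their difference $e$ consequently satisfies

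$$|e|\le\sigma_j,\qquad \Delta_{j,\eta}(Q,Q+e)\le12\kappa\quad\text{for all radii }\eta>\bar\eta .$$

If $|e|>2\bar\eta$, the power of two with $\eta\le|e|<2\eta$ is such a radius, contrary to (14). Hence $|e|\le2\eta(V)+2\eta(V')$.

By (c), and because there are at most $C\ell$ radii,

$$\operatorname{ave}_V\eta(V)\le\ell^62^{-js}+\sum_\eta\frac{\eta N_\eta}M\le\ell^62^{-js}+2\ell^5M^{-1/2}+C\ell^32^{-js}\le C\ell^62^{-js}.$$

Together with $\int|f-E_{j-j_*}f|\le C\ell2^{-js}$ this gives $L(\hat f_n,f)\le C\ell^62^{-j(P)s}$ on $\mathcal E$.

Finally (10) always implies $L(\hat f_n,f)\le C(1+\max_i|\varepsilon_i|)$. Because of the exponential moment, the complement of $\mathcal E$ contributes at most $C\ell/n\le C2^{-Js}$ to the risk. □

As an example let $P$ be uniform on $[-1,0]$ and count the observations in a window which exceed $\eta/2$. The distribution function of $P$ is Lipschitz with constant one. For $|g|_j\le\eta/100$ and $u\in[\eta,2\eta]$ the count therefore has mean at most $0.02\,k\eta$ under $Q^{\otimes k}+g$ and at least $0.48\,k\eta$ under $(Q+u)^{\otimes k}+g$.

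If $2^{j(s+d)}\le n$ then $k\eta\ge\ell^6$, and Chebyshev's inequality gives (12). The risk of $\hat f_n$ is thus at most $C\ell^6n^{-s/(s+d)}$. For planar images of bounded variation this is $n^{-1/3}$ up to logarithms, as against the Gaussian rate $n^{-1/4}$.

### 4.2 The one-dimensional case

**Theorem 4.2** *Let $d=1$, $1/2<s\le1$ and*

$$0<\beta<\frac{s(2s-1)^2}{8(2s+1)}.$$

*For all large $n$ there is a set $\mathcal P_n$ of laws on $[-1,1]$, with densities bounded by $2$, such that*

$$\sup_{P\in\mathcal P_n}R_n(P)\le n^{-s/(2s+1)-\beta},\qquad R_n(\mathcal P_n)\ge c\,n^{-s/(2s+1)}.$$

For bounded variation the two bounds are $n^{-3/8+o(1)}$ and $cn^{-1/3}$.

The densities will carry a faint ripple of high frequency. If the ripple is known, pairs of neighbouring observations reveal the level of $f$. If it is not, the fine detail of $f$ prevents it from being learnt. The situation resembles multi-reference alignment (Romanov, Bendory and Ordentlich (2021)). The lower bound uses the second moment method (Ingster and Suslina (2003)).

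**Proof.** *(a) The laws.* Choose $\alpha<s(2s-1)/8$ with $\alpha(2s-1)/(2s+1)>\beta$, and put $\gamma=n^\alpha$. Choose integer powers of two

$$h\asymp(n\gamma^4)^{-1/(2s+1)},\qquad \rho\asymp\frac1{\gamma h^s},\qquad \omega_0\asymp\frac{n^s}\gamma,\qquad B\asymp\frac{\ell^{10}\gamma^{1/s}}h .$$

Put

$$N=nh/2,\qquad K=B/\rho,\qquad \Lambda=\omega_0/B,\qquad a^4=\ell^2K/N,\qquad b^2=a^2/B.$$

We write $x\preceq y$ for $x\le\ell^Cy$. Since $6s^2+9s+1\le8(s+1)$, we have $\alpha(6s^2+9s+1)<s(2s-1)(s+1)$. On inserting the value of $h$ this says that

$$\pi_n:=\frac{\gamma^{3+1/s}}{hn^s}\le n^{-c}. \tag{15}$$

In particular $\rho$, $N$, $K$ and $\Lambda$ are integers tending to infinity. Using $n\ge n^{s(2-s)}$ and $1+3/s\le(3+1/s)(2-s)$ we also obtain

$$\gamma^{2/s}a^4\preceq\frac{\gamma^{1+3/s}}{nh^{2-s}}\le\pi_n^{2-s},\qquad nb^4=\frac{2\ell^2}{\rho hB}. \tag{16}$$

For $0\le r<K$ let $\omega_r=\omega_0+r\Lambda\rho$ and $\Omega_r=\{\omega_r,\dots,\omega_r+\rho-1\}$. The union $\Omega$ of these sets has $B$ elements and lies in $[\omega_0,2\omega_0)$. Write $e(x)=e^{2\pi\mathrm ix}$. For complex numbers $z_\omega$ of modulus one put

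$$\xi(x)=2b\operatorname{Re}\sum_{\omega\in\Omega}z_\omega e(\omega x),\qquad \zeta_r(x)=\rho^{-1/2}\sum_{\omega\in\Omega_r}z_\omega e(\omega x).$$

Call $z$ admissible if $\sup|\xi|\le1$ and $\sup|\zeta_r|\le\ell$ for all $r$. Independent uniform $z_\omega$ are admissible with probability tending to one, by Hoeffding's inequality on a grid of mesh $n^{-5}$.

Let $q(y)=\cos^2(\pi y/2)$ on $[-1,1]$ and $q=0$ elsewhere, so that $\sum_{l\in\mathbb Z}q(y+l)=1$. The set $\mathcal P_n$ consists of the laws with densities $q(1+\xi)$ for admissible $z$.

The fractional part $X_i$ of $Y_i$ has density $1+\xi(x-f_i)$ on $[0,1)$. Given $X_i$, the observation takes the value $y\in X_i+\mathbb Z$ with probability $q(y-f_i)$.

*(b) The law is known.* Divide each dyadic interval $W$ of length $h$ into $N$ disjoint pairs $(i,i+1)$ of pixels. For each pair put

$$S_i(u)=\operatorname{Re}\sum_r\zeta_r(X_i-u)\,\overline{\zeta_r(X_{i+1}-u)}.$$

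Let $D(x)=\rho^{-1}\sum_{l=0}^{\rho-1}e(lx)$. This function is bounded by one and is Lipschitz with constant $2\pi\rho$. We have

$$\mathbb E\,\zeta_r(X_i-u)=b\sqrt\rho\;e(\omega_r(f_i-u))\,D(f_i-u).$$

As $b^2\rho K=a^2$, it follows that for all $u$

$$\big|a^{-2}\mathbb ES_i(u)-|D(f_W-u)|^2\big|\le C\big(\omega_0|f_i-f_{i+1}|+\rho|f_i-f_W|+\rho|f_{i+1}-f_W|\big).$$

By (4) the average of the right-hand side over all pairs is at most $C/\gamma$. Call $W$ regular if its own average is at most $1/10$. The irregular intervals have total length at most $C/\gamma$.

The $\zeta_r$ are orthonormal and the densities of the $X_i$ are at most $2$. Hence $\mathbb ES_i(u)^2\le4K$, and $|S_i(u)|\le K\ell^2$. Let $\bar S_W(u)$ be the mean of the $S_i(u)$ in $W$. As $Na^4/K=\ell^2$, the inequalities of Bernstein and Hoeffding give

$$|\bar S_W(u)-\mathbb E\bar S_W(u)|\le a^2/10,\qquad |\bar Y_W-\mathbb E\varepsilon_1-f_W|\le\ell/\sqrt N$$

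for all $W$ and all $u\in n^{-2}\mathbb Z$, with probability at least $1-n^{-2}$.

Let $\hat u_W$ maximize $\bar S_W$ on this grid. If $W$ is regular then $|D(f_W-\hat u_W)|^2\ge1/2$. As $|D(x)|\le1/(2\rho\operatorname{dist}(x,\mathbb Z))$, the distance of $f_W$ from $\hat u_W+\mathbb Z$ is then at most $1/\rho$.

On $W$ we use the point of $\hat u_W+\mathbb Z$ which lies within $\ell/\sqrt N+1/\rho$ of $\bar Y_W-\mathbb E\varepsilon_1$. If there is no such point we use $\bar Y_W-\mathbb E\varepsilon_1$ itself. The distance of this value from $f_W$ is always bounded. Since $\gamma\sqrt N\asymp\rho$, the risk is at most

$$C\Big(h^s+\frac1\rho+\frac{\ell}{\gamma\sqrt N}+\frac1{n^2}\Big)\le\frac{C\ell}\rho\le C\ell\,n^{-s/(2s+1)}\gamma^{-(2s-1)/(2s+1)}.$$

This proves the first claim.

*(c) A prior.* Let $M\asymp n^{1/(2s+1)}$ be a power of two, and let $\delta=c_1M^{-s}$ with $c_1$ small. Let $\psi_1,\dots,\psi_M$ be the Haar functions, with values $\pm1$, of the dyadic intervals of length $1/M$. Put

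$$f=\delta\sum_{w=1}^M\theta_w\psi_w+U,\qquad U=\sum_{j=j_1}^{j_2}\tau_jU_j,\qquad \tau_j=\ell^{-2}2^{-js}.$$

Here the $\theta_w$ are independent fair signs, and the $U_j$ take independent $N(0,1)$ values on the intervals of level $j$. The first level is given by $2^{j_1}=B$, and $j_2$ is the largest integer with $\tau_{j_2}\omega_0\ge\ell$.

An interval of level $j_2$ contains

$$m\asymp(\gamma\ell^3)^{1/s}\le\ell^6\gamma^{1/s}$$

pixels. By (15) we have $j_1\le j_2\le J$, and by (16) we have $ma^2\le n^{-c}$.

By (4), $\mathbb E\|U\|_{(s)}\le C/\ell$. Also $\tau_{j_1}\sqrt\ell=o(\delta)$. With probability tending to one we thus have $\|U\|_{(s)}\le1/2$ and $\sup|U|\le\delta/2$. We condition $U$ on this event, so that $f\in\mathcal F$ for small $c_1$. Independently we draw $z$ uniformly and condition it to be admissible.

We show in (d) that the mutual information satisfies

$$I(\theta;X)=o(M). \tag{17}$$

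Given $X_i$, compare the conditional law $q(y-f_i)$ of $Y_i$ with the law $(q(y)+\delta^2)/(1+4\delta^2)$ on the four points of $(X_i+\mathbb Z)\cap[-2,2)$. As $\sqrt q$ is Lipschitz,

$$|q(y-f_i)-q(y)|\le C\delta\big(\sqrt{q(y)}+\delta\big),$$

so the $\chi^2$ divergence is at most $C\delta^2$. Hence $I(\theta;Y\mid X)\le Cn\delta^2\le Cc_1^2M$. For small $c_1$ and large $n$ this and (17) give

$$\sum_wI(\theta_w;Y)\le I(\theta;Y)\le M/8 .$$

By Pinsker's inequality every rule gets at least $M/4$ of the signs wrong in expectation. Apply this to the signs of the integrals $\int\hat f\psi_w$. Each wrong sign contributes at least $\delta/(2M)$ to the loss. Thus $R_n(\mathcal P_n)\ge\delta/8$.

*(d) Proof of (17).* Let $p_\theta$ be the density of $X$ given $\theta$. Then $I(\theta;X)\le\max_\theta\log\int p_\theta^2$. For two independent copies $(z,U)$ and $(z',U')$ we have

$$\int p_\theta^2=\mathbb E\prod_i\big(1+V(U_i'-U_i)\big),\qquad V(x)=2b^2\operatorname{Re}\sum_{\omega\in\Omega}v_\omega e(\omega x),\quad v_\omega=z_\omega\bar z'_\omega,$$

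where $U_i$ now denotes the value of $U$ on pixel $i$. Note that $|V|\le2a^2$. We use $1+V\le e^V$ and remove the conditioning at the cost of a factor $4$. The $v_\omega$ are then independent and uniform on the unit circle, and $U'-U$ is Gaussian.

Fix $v$ and let $G_j$ denote convolution with $N(0,2\tau_j^2)$. The choice of $j_2$ gives $|G_{j_2}V|\le e^{-\ell^2}$. Put

$$u_j=2^{j_2-j}m^2\,G_j\cdots G_{j_2}(V^2).$$

As $m|V|\le1$ we have $G_{j_2}e^{mV}\le\exp(me^{-\ell^2})(1+u_{j_2})$. Define $F_{j_2}=1+u_{j_2}$ and $F_j=G_j(F_{j+1}^2)$. Integrating out the levels from fine to coarse gives

$$\mathbb E\Big(\exp\sum_iV(U_i'-U_i)\,\Big|\,v\Big)\le\exp(ne^{-\ell^2})\,F_{j_1}(0)^B. \tag{18}$$

To bound $u_j$ let $\Gamma_j$ be the non-negative definite matrix on $\Omega\times\Omega$ with entries

$$\exp\big(-4\pi^2(\tau_j^2+\dots+\tau_{j_2}^2)(\omega-\omega')^2\big).$$

With $v(x)=(v_\omega e(\omega x))_{\omega\in\Omega}$ and $t_j=4\cdot2^{-j}nmb^4$ we have

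$$0\le u_j(x)\le t_j\,v(x)^*\Gamma_jv(x)\le t_jB\|\Gamma_j\|.$$

An interval of length $y$ contains at most $C(\rho+y/\Lambda)$ points of $\Omega$. Bounding row sums gives $\|\Gamma_j\|\le C(\rho+1/(\Lambda\tau_j))$. As $2^j\ge B$ and $s\le1$, it follows from (16) that

$$t_jB\|\Gamma_j\|\le\frac{Cm\ell^2}{Bh}+\frac{Cm\ell^4B^s}{\rho h\omega_0}\le C\ell^{-2}. \tag{19}$$

For the last step note that the second term is $\preceq\pi_n$.

Suppose that $F_{j+1}\le1+\lambda u_{j+1}$ with $\lambda\le2$. Since $G_j(2u_{j+1})=u_j$, inequality (19) gives $F_j\le1+\lambda(1+C\ell^{-2})u_j$. There are at most $C\ell$ levels, so by induction $F_{j_1}\le1+2u_{j_1}$. The right-hand side of (18) is therefore at most $2\exp(t\,v^*\Gamma v)$, where $\Gamma=\Gamma_{j_1}$ and $t=2Bt_{j_1}=8nmb^4$. By (19), $t\|\Gamma\|\le1/2$.

It remains to average over $v$. Let $Z$ be a standard complex Gaussian vector. Then

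$$\exp(t\,v^*\Gamma v)=\mathbb E_Z\exp\big(2\operatorname{Re}\,v^*(t\Gamma)^{1/2}Z\big).$$

Independent uniform phases satisfy $\mathbb E\exp(2\operatorname{Re}v^*y)\le e^{|y|^2}$ for every complex vector $y$. Hence

$$\mathbb E\exp(t\,v^*\Gamma v)\le\det(I-t\Gamma)^{-1}\le\exp(2t\operatorname{tr}\Gamma)=\exp(2tB).$$

Finally

$$tB=\frac{16m\ell^2}{\rho h}\preceq\gamma^{1+1/s}h^{s-1}\asymp n^{(1-s+\alpha(7-2s+1/s))/(2s+1)} .$$

As $\alpha(7-2s+1/s)\le8\alpha<s$, the exponent is less than $1/(2s+1)$. This proves (17) and the theorem. □

### 4.3 Twice differentiable curves

Davies and Meise (2005) consider curves with two derivatives. For these the gap is much larger and the argument is shorter.

**Theorem 4.3** *Let $d=1$ and replace $\mathcal F$ by the set of functions with $|f|,|f'|,|f''|\le1$. For all large $n$ there is a set $\mathcal P_n$ of laws on $[-1,1]$, with densities bounded by $2$, such that*

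$$\sup_{P\in\mathcal P_n}R_n(P)\le C(\log n)^9n^{-2},\qquad R_n(\mathcal P_n)\ge c\,n^{-2/5}.$$

**Proof.** We use the densities $q(1+\xi)$ with

$$\Omega=\{B,\dots,2B-1\},\qquad B\asymp n^2/\ell^9,\qquad a^2=b^2B=\ell^{-2}.$$

Now $z$ is admissible if $\sup|\xi|\le1$. This again has probability tending to one.

Suppose that $z$ is known. On each interval of $N\asymp\ell^4$ pixels maximize the mean of $\xi(X_i-p_i)$ over all straight lines $p$ with coefficients in $n^{-3}\mathbb Z\cap[-3,3]$. The terms are bounded by one and have variance at most $4a^2$. Their expectations are

$$2b^2\sum_{\omega\in\Omega}\cos\big(2\pi\omega(f_i-p_i)\big)\le a^2\min\Big(2,\ \frac1{B\operatorname{dist}(f_i-p_i,\mathbb Z)}\Big).$$

By Bernstein's inequality all the means are within $a^2/10$ of their expectations with probability at least $1-n^{-2}$.

A rounded tangent differs from $f$ on the interval by at most $C\ell^8/n^2=o(1/B)$. Its mean therefore has expectation $(2-o(1))a^2$. For the maximizing line the corresponding value is then at least $1.7a^2$, so that $\operatorname{dist}(f_i-p_i,\mathbb Z)\le1/B$ on at least half of the pixels.

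On the interval $f-p$ varies by $o(1)$ and is linear up to $o(1/B)$. It is therefore within $C/B$ of a single integer throughout the interval. The mean of the $Y_i$ identifies this integer, for all intervals simultaneously, with probability at least $1-n^{-2}$. Truncating the resulting estimator to $[-1,1]$ proves the first claim.

For the second claim we repeat part (c) of the previous proof with $s=2$ and $U=0$. The $\psi_w$ are now rescaled copies of a smooth, compactly supported function with integral zero. Part (d) reduces to

$$\int p_\theta^2\le4\,\mathbb E\,e^{nV(0)}\le4\exp(n^2b^4B)\le4\exp(C\ell^5),$$

which gives (17). □
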